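\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbf R}}
\def\C{{\mathbf C}}
\def\Q{{\mathbf Q}}
\def\be{{\boldsymbol e}}
\def\sh{{\mathrm{sh}}}
\def\cJ{{\mathcal J}}
\def\cO{{\mathcal O}}
\def\cT{{\mathcal T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Identifying Line Outages from PMU Data in the AC Model:
Exact Conditions and Optimal Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the voltages reported by phasor measurement units
(PMUs) before and after a line outage identify the failed lines. We
use the nonlinear AC power flow equations, with unknown constant-power
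demands and generic series and shunt admittances. On a 2-connected
grid other than a cycle, single- and double-line outages can be
classified without error if and only if every nonempty set of
unmetered buses has more neighbors than members. More than half of the
buses must therefore carry a PMU, even on grids where six suffice in
the DC approximation. A cheapest placement satisfying the condition
can be computed in deterministic polynomial time. For outages of more
lines, we give an exact criterion in terms of bipartite matchings. Far
fewer sensors are needed when the demands vary in a generic affine
family of dimension $d$. Under a mild condition on their locations,
$m$ PMUs then identify every outage that leaves the grid connected if
$d<4m$, and this threshold is sharp. The positive results hold at
every loading level and for every solution of the power flow
equations. The negative results apply to every classifier, arbitrarily
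close to the flat voltage profile.
\end{abstract}

\section{Introduction}
A phasor measurement unit (PMU) reports the complex voltage at a bus
many times per second. When a line trips, the grid settles into a new
steady state, and one can try to name the line by comparing readings
taken before and after. Lee and Wright \cite{LW} trained neural
networks for this task on data simulated from the AC power flow
equations. They treated single- and double-line outages, chose PMU
locations by a greedy heuristic, and observed that the classes become
harder to separate as the range of demands widens. Their experiments
raise a question that precedes the choice of classifier: for which PMU
locations do the readings determine the outage at all? We answer this
question for generic networks, and show how to find the cheapest such
locations.

Much of the earlier work on outage identification rests on the linear
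(DC) model \cite{TO,ZG}. Sensor locations have been chosen by branch
and bound, either to separate precomputed signatures \cite{ZGP} or to
reduce the error under a Gaussian prior on the state \cite{ZCGP}, and
by sparse regularization of a classifier \cite{KW,LW}. The AC-based
methods of \cite{KW,LW,DT} are validated by simulation. For linear
circuits, connectivity conditions for locating faults go back to
\cite{HLL}.

Two lines of work give guarantees for the AC model. Soltan and Zussman
\cite{SZ} recover failed lines inside an unobserved zone when the zone
is acyclic and can be matched to the observed buses. These conditions
are sufficient, and all injections are assumed known. Bhela, Kekatos,
and Veeramachaneni \cite{BKV1,BKV2} couple several snapshots through
unknown constant loads, as we do. Their topology is known, injections
are measured at the metered buses, and their matching conditions
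concern local solvability, judged from the sparsity pattern of the
Jacobian. Here no injection is known and the topology is the unknown.
We must exclude distant solutions as well as nearby ones, and we must
account for the dependence among Jacobian entries that comes from the
shared admittances. We know of no earlier necessary and sufficient
condition for this problem.

Our results concern exact identifiability, and three limits should be
stated at the outset. First, they hold for almost every choice of
series and shunt admittances. This includes arbitrarily small shunts,
but not shunts that vanish exactly, and we do not treat buses with
ideal voltage regulation. Second, the events that we prove confusable
involve a line that carries little current once the other failed lines
are out. We show that the error probability is then positive, not that
it is large. Third, we give an efficient algorithm for placement, but
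no bound on the cost of classification.

Section~\ref{sec:model} sets up the model and states the general
criterion. Section~\ref{sec:place} specializes it to single- and
double-line outages and solves the placement problem.
Section~\ref{sec:class} treats neural network classifiers, restricted
demand families, and the DC model. The analysis of the AC equations is
in the Appendix.

\section{AC Model and Identifiability}
\label{sec:model}

\subsection{Outage Events}
The grid is a connected simple graph $G=(N,E)$ with buses
$N=\{1,\dots,n\}$. Bus $1$ is joined by a tie, which does not fail, to
a slack source $0$ with voltage $V_0=1$. Let $E_0$ consist of $E$ and
the tie. The known parameters $Y=(y,y^\sh)$ are the complex series
admittances $y_{ij}=y_{ji}$, $ij\in E_0$, and the complex shunt
admittances $y_i^\sh$, $i\in N$. The shunts include any
constant-impedance load and are unaffected by outages. When the lines
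in $F\subseteq E$ are out of service, the voltages satisfy
\begin{equation}\label{eq:pf}
\bar s_i=y_i^\sh|V_i|^2+\sum_{j:\,ij\in E_0\setminus F}
y_{ij}\bar V_i(V_i-V_j),\quad i\in N.
\end{equation}
We call the vector $s\in\C^n$ of net injections the \emph{demand}, and
use the following terms.
\begin{itemize}
\item An \emph{outage} is a nonempty $F\subseteq E$ with $G-F$
connected.
\item An \emph{event} consists of an outage $F$, a demand $s$, and a
pair $x=(V,V')$. Here $V$ is any solution of \eqref{eq:pf} with all
lines in service, and $V'$ is any solution with $F$ removed. We write
$x_i=(V_i,V_i')$.
\item The $m$ buses in $S\subseteq N$ are \emph{metered}, and
$U=N\setminus S$. The \emph{reading} of an event is
$x_S=(x_i)_{i\in S}$.
\item $\partial W$ is the set of neighbors of $W\subseteq N$ in
$N\setminus W$.
\end{itemize}
Negative results about readings apply also to features computed from
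them, such as the phasor differences of \cite{KW,LW}.

We write $\Q(z)$ for the field generated by the real and imaginary
parts of a vector $z$. We call $z$ \emph{generic} over a field (by
default $\Q$) if its real coordinates are algebraically independent
over that field. Over a countable field, Lebesgue-almost every vector
is generic. \emph{Throughout, $Y$ is generic.} An event is generic if
$s$ is generic over $\Q(Y)$.

At the demand $s^\flat=\overline{y^\sh}$, the flat profile $V\equiv1$
solves \eqref{eq:pf} for every outage. The Jacobian there is
invertible (Lemma~\ref{lem:flat}), so each demand near $s^\flat$ has a
unique solution near the flat profile. We call this the \emph{normal}
solution. For small shunts, it is the usual operating point at light
load.

We say that $S$ is \emph{$k$-identifying} if any two generic events
with at most $k$ failed lines and the same reading have the same
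outage. Error-free classification is then possible whenever the demand
has a probability density. (The absence of an outage is easy to
recognize, since a generic event changes every voltage magnitude; see
Lemma~\ref{lem:generic}.)

We say that $S$ is \emph{$k$-ambiguous} if there are two outages of at
most $k$ lines whose readings, at the normal solutions, have laws that
are not mutually singular when $s$ is uniform on any small ball about
$s^\flat$. Then the error of every classifier is bounded away from
zero, under any demand density that is positive near $s^\flat$. The
two properties exclude each other.

\subsection{The Core of an Outage}
Subtracting the two copies of \eqref{eq:pf} eliminates $s$. What
remains is one complex \emph{equation} for each bus, in the complex
\emph{variables} $V_u,V_u'$, $u\in U$. We record its structure in a
bipartite graph. Equation $i$ is adjacent to $V_u$ if $u=i$ or
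$iu\in E$, and to $V_u'$ if $u=i$ or $iu\in E\setminus F$. Let
$\Gamma_F(Z)$ be the set of variables adjacent to a set $Z$ of
equations.

The \emph{core} $R_F\subseteq N$ is the set of equations that are
missed by at least one maximum matching. It can be found by one
matching computation and has the following properties.
\begin{itemize}
\item[(C1)] The equations outside $R_F$ can be matched to variables
outside $\Gamma_F(R_F)$.
\item[(C2)] Every nonempty $A\subseteq\Gamma_F(R_F)$ is adjacent to
more than $|A|$ equations of $R_F$.
\item[(C3)] If $Z$ can be matched to variables that are adjacent to no
equation outside $Z$, then $Z\cap R_F=\emptyset$.
\item[(C4)] If every nonempty set $A$ of variables is adjacent to more
than $|A|$ equations, then $R_F=N$.
\end{itemize}
The first two belong to the Dulmage--Mendelsohn decomposition
\cite{DM,LP}. The third holds because a matching that misses an
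equation of $Z$ can be enlarged. The fourth follows from Hall's
theorem.

Call $F$ \emph{covered} if each of its lines has an end in $R_F$. Our
criterion assumes that no single bus cuts off an unmetered part of the
grid:
\begin{equation}\label{eq:two}
|\partial W|\ge2\quad\text{for all nonempty }W\subseteq U.
\end{equation}
This is automatic if $G$ is 2-connected and $m\ge2$.

\begin{theorem}\label{th:core}
Suppose that $|E|>n$, $k\ge2$, and \eqref{eq:two} holds. If every
outage of at most $k$ lines is covered, then $S$ is $k$-identifying.
Otherwise, $S$ is $k$-ambiguous.
\end{theorem}

The first assertion follows from a stronger uniqueness result.

\begin{proposition}\label{pr:unique}
Assume \eqref{eq:two}. Let $(F,s,x)$ and $(F^*,s^*,x^*)$ be generic
events with the same reading. Then $F$ and $F^*$ agree on every line
with an end in $R_F$, and $x$ and $x^*$ agree on $\Gamma_F(R_F)$.
\end{proposition}

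Both statements are proved in the Appendix.

\section{Placement Conditions and Selection Algorithm}
\label{sec:place}

\subsection{Single- and Double-Line Outages}
For the task studied in \cite{LW}, the criterion reduces to one
condition on the intact grid. Its form (c) below is analogous to the
spanning-tree test for observability in state estimation \cite{KCD}.

\begin{theorem}\label{th:double}
Let $G$ be 2-connected and not a cycle. For any $S\subseteq N$, the
following are equivalent.
\begin{itemize}
\item[(a)] $S$ is $2$-identifying.
\item[(b)] $|\partial W|>|W|$ for every nonempty $W\subseteq U$.
\item[(c)] Each unmetered bus can be assigned two of its lines so that
the assigned lines are distinct and form a forest.
\end{itemize}
If these conditions fail, $S$ is $2$-ambiguous. In particular, every
placement with $m\le n/2$ is $2$-ambiguous.
\end{theorem}
\begin{proof}
\emph{(b) is equivalent to (c).} Rado's theorem \cite{Rado} says that
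a family of sets in a matroid has an independent transversal if and
only if any $r$ of the sets have a union of rank at least $r$. Apply
it to the sets of lines at the buses of $U$, each taken twice. Then
(c) says that for each $W\subseteq U$, the lines meeting $W$ have
graphic rank at least $2|W|$. The components of these lines split $W$
into parts $W_l$, and the rank is $\sum_l(|W_l|+|\partial W_l|-1)$.
This is at least $2|W|$ under (b). It is also at most
$|W|+|\partial W|-1$ for nonempty $W$, which gives the converse.

\emph{(b) implies (a).} Note that $|E|>n$ and that (b) implies
\eqref{eq:two}. Let $F=\{e\}$, and let $A\ne\emptyset$ consist of the
variables $V_u$, $u\in W$, and $V_u'$, $u\in W'$. Put $X=W\cup W'$. If
$W'\subseteq W$, then $A$ is adjacent to all of $X\cup\partial X$,
which has more than $2|X|\ge|A|$ elements. Otherwise, the failure of
$e$ removes at most one of these equations, leaving at least
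$2|X|>|A|$. So $R_{\{e\}}=N$ by (C4).

Now let $F=\{e,f\}$, and suppose that $f$ has no end in $R_F$.
Restoring $f$ changes no equation of $R_F$. By (C1) and (C3), the
nonempty set $N\setminus R_F$ is then disjoint from $R_{\{e\}}$, a
contradiction. So all single and double outages are covered, and
Theorem~\ref{th:core} applies.

\emph{If (b) fails, $S$ is $2$-ambiguous.} Let $W\subseteq U$ be a
minimal nonempty set with $|\partial W|\le|W|$. Every set of
$\lceil n/2\rceil$ buses satisfies this inequality, and $n\ge4$, so
$|W|\le\lceil n/2\rceil\le n-2$. Removing PMUs preserves ambiguity, so
we may assume $U=W$. Then \eqref{eq:two} holds.

We claim that, with all lines in service, $Z=W\cup\partial W$ can be
matched to the variables. Take a nonempty $Z'\subseteq Z$, and let
$X\subsetneq W$ be the set of buses whose variables are not adjacent
to $Z'$. By minimality,
\[
|Z'|\le|Z|-|X\cup\partial X|\le2|W|-2|X|,
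\]
and the right side counts the variables adjacent to $Z'$. Hall's
theorem gives the matching.

At most $|W|$ lines are used to match equations to variables $V_u'$.
At least $|W|+1$ lines meet $W$, since at least two lines leave each
component of $G[W]$. Let $f$ be a line meeting $W$ that is not used in
this way. The matching survives the outage of $f$, so
$Z\cap R_{\{f\}}=\emptyset$ by (C3). Both ends of $f$ lie in $Z$.
Hence $\{f\}$ is not covered, and Theorem~\ref{th:core} gives
ambiguity.

Finally, (b) with $W=U$ implies $m>n-m$.
\end{proof}

\subsection{Computing an Optimal Placement}
In the weighted \emph{graphic matroid parity} problem, the edges of a
multigraph are partitioned into weighted pairs, and one seeks a
collection of pairs of maximum weight whose union is a forest. The
problem can be solved in deterministic polynomial time. This is due to
Lov\'asz \cite{Lov} for equal weights and to Iwata and Kobayashi
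\cite{IK} in general. Algorithm~\ref{alg:place} reduces PMU placement
to it. Buses that already have a PMU are given cost zero.

\begin{algorithm}
\caption{Minimum-cost PMU placement}\label{alg:place}
\KwIn{the grid $G$ and costs $c_u\ge0$, $u\in N$}
For each bus $u$, create two edges $a_u,b_u$ on four new vertices\;
For each $u$, form the pair $\{a_u,b_u\}$ and, for every line $e$ at
$u$, the pairs $\{a_u,e\}$ and $\{b_u,e\}$, all of weight $c_u$\;
Replace repeated edges by parallel copies, so that the pairs are
disjoint\;
Solve the weighted graphic matroid parity problem\;
Return the set $S$ of buses having fewer than two chosen pairs\;
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $G$ be 2-connected and not a cycle. Algorithm~\ref{alg:place}
returns a $2$-identifying set of minimum cost in polynomial time. If
$G$ has a spanning tree of maximum degree at most three, the minimum
number of PMUs is exactly $\lfloor n/2\rfloor+1$.
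\end{theorem}
\begin{proof}
Every pair of bus $u$ contains a copy of $a_u$ or $b_u$. So a feasible
collection contains at most two pairs of $u$, and if it contains two,
they assign two lines to $u$. The set $U$ of buses with two chosen
pairs therefore satisfies (c), and the collection has weight at most
$\sum_{u\in N}c_u+\sum_{u\in U}c_u$. Conversely, any $U$ satisfying
(c) gives a collection of exactly this weight, by taking $\{a_u,b_u\}$
for $u\notin U$. Thus the algorithm maximizes the cost saved.

For the last claim, root the tree at a leaf and visit the other buses
from the bottom up. Each bus takes the unassigned lines to its
children, and also takes the line to its parent if their number is
odd. Each bus receives zero or two lines, and at most one line is left
over. So (c) holds for a set of $\lfloor(n-1)/2\rfloor$ buses, which
matches the lower bound in Theorem~\ref{th:double}.
\end{proof}

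Every 3-connected planar graph has such a spanning tree \cite{Bar}.

\subsection{Outages of Any Size}
A stronger form of (b) removes the limit on the number of failed
lines, in some grids at no extra cost.

\begin{corollary}\label{co:all}
Suppose that every nonempty $W\subseteq U$ has more than $|W|$ metered
neighbors. Then, among generic events, the reading determines the
outage, all voltages, and the demand. If $G$ has a Hamiltonian path,
such a placement exists with $m=\lfloor n/2\rfloor+1$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:two} holds. Fix $F$, and let $A\neq\emptyset$
consist of $V_u$, $u\in W$, and $V_u'$, $u\in W'$. Then $A$ is
adjacent to the equations in $W'$. If $W\ne\emptyset$, it is also
adjacent to more than $|W|$ metered equations. If $W=\emptyset$, it is
adjacent to an equation outside $W'$, because $G-F$ is connected. So
$R_F=N$ by (C4), and Proposition~\ref{pr:unique} applies. On a
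Hamiltonian path, leave unmetered the interior buses in even
positions.
\end{proof}

\section{Consequences for Classifiers}
\label{sec:class}

\subsection{Neural Networks}
The architecture of \cite{LW} can approach zero error on every
identifying placement.

\begin{corollary}\label{co:nn}
Let $S$ be $k$-identifying. Fix a distribution of events with at most
$k$ failed lines in which the demand has a density. For every
$\epsilon>0$, some network with one hidden $\tanh$ layer, applied to
the reading, has error probability below $\epsilon$. The bound
persists under sufficiently small measurement errors.
\end{corollary}
\begin{proof}
Generic events form a Borel set of probability one, so it contains a
compact set of probability greater than $1-\epsilon$. The readings of
these events form disjoint compact sets, one for each outage. Choose
disjoint compact neighborhoods of them. The indicator of each
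neighborhood is continuous on their union. Networks with one hidden
$\tanh$ layer approximate continuous functions uniformly on compact
sets \cite{Cyb}, and accuracy $1/3$ suffices.
\end{proof}

\subsection{Why Can a Few PMUs Work So Well?}
In \cite{LW}, three PMUs separate 182 outage classes of a 14-bus grid
with an error rate of $4.3\%$. The demands there are scalings of one
baseline, with fluctuations added. The next result shows how much can
be gained from such structure. Consider the affine family
\[
s=s_0+B\theta,\qquad\theta\in\R^d,\quad B\in\C^{n\times d}.
\]

\begin{theorem}\label{th:dim}
Assume \eqref{eq:two}, and suppose that the metered buses can be
assigned distinct unmetered neighbors.
\begin{itemize}
\item[(i)] Let $d<4m$, and let $(s_0,B)$ be generic over $\Q(Y)$. Take
two events whose parameters are each generic over $\Q(Y,s_0,B)$. If
they have the same reading, they have the same outage, whatever its
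size.
\item[(ii)] Let $d\ge4m$ and $|E|>n$, and let $\theta$ be uniform on
the unit ball. For a nonempty open set of $(s_0,B)$, some single
outage and some double outage have normal readings whose laws are not
mutually singular.
\end{itemize}
\end{theorem}

Thus each PMU compensates for four real degrees of freedom in the
demand. The proof, in the Appendix, also shows that one PMU at any bus
suffices when the demand is known and generic. The test systems of
\cite{LW} contain regulated buses, so the theorem suggests an
explanation for those experiments but does not apply to them
literally.

\subsection{Comparison with the DC Model}
The bound $m>n/2$ has no counterpart in the linear model. We show this
by a disjoint-path argument of the kind used in \cite{HLL}. Let $G$ be
6-connected and triangle-free, with generic reactances, and let $S$ be
any six buses. Let $\hat L$ be the susceptance Laplacian, grounded at
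the source, and let $\be_i$ denote a unit vector. An outage $F$
changes the angles by
$\hat L^{-1}\sum_{ab\in F}\phi_{ab}(\be_a-\be_b)$. For $|F|\le2$, the
vector $\phi$ has a density if the demand does.

Any six buses $X$ are joined to $S$ by six disjoint paths. By Jacobi's
formula for minors of an inverse and the matrix-tree theorem quoted in
the proof of Lemma~\ref{lem:ref}, $(\hat L^{-1})_{S,X}$ is invertible.
Any three lines form a forest on at most six buses, so their
signatures on $S$ are linearly independent. The smallest outage
consistent with the reading is thus almost surely correct. Six PMUs
therefore suffice for single and double outages, however large $n$ is.

\section{Conclusions}
For generic AC networks with unknown constant-power demands, the
identifiability of multiple line outages is decided by a matching
condition. For single- and double-line outages on a 2-connected grid
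other than a cycle, it requires PMUs at more than half of the buses,
and the cheapest placement can be computed exactly. Any method that
uses fewer PMUs must rely on prior information about the demands or
accept some error. Bounds on the size of that error, exact conditions
for single-line outages alone, and an extension to ideally regulated
buses remain open.

\appendix

\subsection{Key Lemmas for the Identifiability Analysis}
A \emph{rational function} below is a rational function of real and
imaginary parts, with coefficients in $\Q[\sqrt{-1}]$. If it is not
identically zero, it is nonzero at every generic point. Hence a matrix
of such functions attains its maximum rank at every generic point. A
complex number is \emph{algebraic} over a real field if its real and
imaginary parts are. Our use of generic points and of left null
vectors of a Jacobian is borrowed from rigidity theory \cite{Con}.

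For a connected spanning subgraph $H$ of $G$, let $\cJ_H$ be the
real-linear derivative, at $V\equiv1$, of the right side of
\eqref{eq:pf} when only $H$ and the tie are in service.

\begin{lemma}\label{lem:flat}
$\cJ_H$ is invertible for positive real admittances and for generic
$Y$. For any bus $i$ and any buses $c\ne d$, there are positive real
admittances for which $(\cJ_H^{-1}(\be_c-\be_d))_i$ is real and
nonzero.
\end{lemma}
\begin{proof}
We have $\cJ_Hv=\hat Lv+2\diag(y^\sh)\re v$, where $\hat L$ is the
Laplacian with weights $y$, grounded at the source. For positive
admittances, this map acts on real and imaginary parts by two positive
definite matrices. So it is invertible there, and hence generically.

Let $\Omega=(\hat L+2\diag(y^\sh))^{-1}$. Exchanging $c$ and $d$ if
necessary, assume that $i$ is connected to $c$ in $H-d$. As
$y_d^\sh\to\infty$, we have $\Omega_{id}\to0$, while $\Omega_{ic}$
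tends to the $(i,c)$ entry of the inverse of the matrix with row and
column $d$ deleted. That matrix is a nonsingular M-matrix in which $i$
is connected to $c$, so the entry is positive.
\end{proof}

\begin{lemma}\label{lem:depend}
Let $s$ be generic over $\Q(Y)$, and let $V$ solve \eqref{eq:pf} on
$H$. For a line $e$, let $K_e$ be the field generated by $s$ and all
admittances except $y_e$. Then $V$ is algebraic over $\Q(Y,s)$, and
for every bus $i$, $|V_i|^2$ is algebraic over $K_e$ if and only if
$e\notin H$.
\end{lemma}
\begin{proof}
Let $Y_H$ list the admittances in service. The vector $s$ is a
polynomial in $(Y_H,V)$ and has as many coordinates as $V$. Comparing
transcendence degrees, we see that $(Y_H,V)$ is generic and that $V$
is algebraic over $\Q(Y_H,s)$. This settles the case $e\notin H$.

Let $e=cd\in H$. If $|V_i|^2$ were algebraic over $K_e$, its
derivative with respect to $\re y_e$, at fixed $s$, would vanish. By
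implicit differentiation, this derivative is a rational function of
$(Y_H,V)$. At positive admittances and $V=1+\tau\be_c$, with $\tau$
small and real, it equals
$-2\tau(\cJ_H^{-1}(\be_c-\be_d))_i+O(\tau^2)$. By
Lemma~\ref{lem:flat} it is not identically zero, so it is nonzero at
the generic point.
\end{proof}

Fix an outage $F$. Put $\chi_{ij}=0$ for $ij\in F$ and $\chi_{ij}=1$
for $ij\in E_0\setminus F$, and define
$h_i=|V_i|^2-|V_i'|^2$, $\sigma_i=\bar V_i'/\bar V_i$, and
\begin{align}
t_{ij}&=\frac{\bar V_i(V_i-V_j)-\chi_{ij}\bar V_i'(V_i'-V_j')}{h_i}
\nonumber\\
&=\frac{V_i-V_j-\chi_{ij}\sigma_i(V_i'-V_j')}{V_i-\sigma_iV_i'}.
\label{eq:t}
\end{align}
Where all $h_i\ne0$, the pair $x$ belongs to an event with outage $F$
exactly when
\begin{equation}\label{eq:T}
T_i(x,y):=\sum_{j:\,ij\in E_0}y_{ij}t_{ij}(x)=-y_i^\sh,\quad i\in N.
\end{equation}
Conjugated voltages enter $t_{ij}$ only through $\sigma_i$, and
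\begin{equation}\label{eq:dsigma}
\frac{\partial t_{ij}}{\partial\sigma_i}
=\frac{V_i-V_j}{(V_i-\sigma_i)^2}\quad\text{when }V'\equiv1.
\end{equation}
The next lemma allows us to treat $x$ and $y$ as independent
coordinates.

\begin{lemma}\label{lem:generic}
(a) In a generic event, all $h_i\ne0$ and $(x,y)$ is generic.

(b) Let $F$ be an outage and $ab\in E\setminus F$. Arbitrarily close
to the flat profile there is an event with outage $F$ in which all
$h_i\ne0$, $V_a'=V_b'$, and $(x,y)$ is generic apart from this
equality.
\end{lemma}
\begin{proof}
(a) Take $e\in F$. By Lemma~\ref{lem:depend}, $|V_i'|^2$ is algebraic
over $K_e$ and $|V_i|^2$ is not, so $h_i\ne0$. By \eqref{eq:T} and
\eqref{eq:pf}, $\Q(x,y)$ contains $\Q(Y,s)$. The vectors $(x,y)$ and
$(Y,s)$ have equally many coordinates, so $(x,y)$ is generic.

(b) Take $V'=1+\xi$, with $\xi$ small and $\xi_a=\xi_b$. Let $s$ be
its demand in $G-F$, and let $V$ be the normal solution for $s$ in
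$G$. To first order in $\xi$, we have $h_i=2\re(V_i-V_i')$ and
\[
\cJ_G(V-V')=-\sum_{cd\in F}y_{cd}(\xi_c-\xi_d)(\be_c-\be_d).
\]
Choose $e=cd\in F$ with $c\notin\{a,b\}$, and put $\xi=\tau\be_c$. The
derivative of $h_i$ at $\tau=0$ is a rational function of $Y$. Setting
$y=0$ on $F\setminus\{e\}$ and applying Lemma~\ref{lem:flat} shows
that it is not identically zero. So all $h_i\ne0$ for small
$\tau\ne0$. Perturb $\xi$ to be generic over $\Q(Y)$, subject to
$\xi_a=\xi_b$. By \eqref{eq:T}, $\Q(x,y)$ contains $\Q(Y,V')$, and the
claim follows by counting coordinates again.
\end{proof}

For a set $Z$ of equations and a set $A$ of variables, let $J_{Z,A}$
be the real-linear derivative of $(T_i)_{i\in Z}$ with respect to
$x_A$. We compute its rank at a \emph{reference point} where it is
complex-linear. This point serves only to evaluate rational functions,
and its admittances are not those of the grid.

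\begin{lemma}\label{lem:ref}
Assume \eqref{eq:two}. There is a point $(x^\circ,y^\circ)$, with
$V'^\circ\equiv1$ and $V^\circ$ generic, at which the following hold
for every outage. Each $J_{Z,A}$ is complex-linear, and it is
invertible whenever there is a perfect matching between $Z$ and $A$.
\end{lemma}
\begin{proof}
Give the tie admittance zero. Choose the other series admittances $y$
and the voltages $V_S$ jointly generic. Let $L$ and $L'$ be the
weighted Laplacians of $G$ and $G-F$. Determine $V_U$ from $(LV)_U=0$,
and put $V'\equiv1$.

We first show that the holomorphic rational map $(y,V_S)\mapsto V$ has
rank $n$. By \eqref{eq:two} and Menger's theorem, each $u\in U$ lies
on a path between two distinct metered buses whose interior is in $U$.
The voltage drop along a line of this path is not identically zero. To
see this, give the ends of the path different voltages, give its lines
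weight $1$, and give all other lines small positive weights. Thus, at
our generic choice, the lines with nonzero drop connect every $u\in U$
to $S$. It follows that $dy\mapsto((dL)V)_U$ is onto, and hence so is
$dy\mapsto dV_U=-L_{UU}^{-1}((dL)V)_U$. This proves the rank claim.

Now $V$ is a function of $(y,V_S)$, and $\bar V$ is the same function
of $(\bar y,\bar V_S)$. Therefore $V$ is generic, and the entries of
$y$ and $\bar V$ are jointly algebraically independent over $\Q$.

We have $h_iT_i=\bar V_i(LV)_i-\bar V_i'(L'V')_i$. For $i\in U$, the
quantities $T_i$, $(LV)_i$, and $(L'V')_i$ vanish. For $i\in S$, the
pair $x_i$ is held fixed. In both cases,
\[
h_i\,dT_i=\bar V_i(L\,dV)_i-(L'\,dV')_i,
\]
which is complex-linear.

Let $A$ consist of $V_u$, $u\in A_1$, and $V_u'$, $u\in A_2$. Suppose
that $Z=Z_1\cup Z_2$ is matched to these two parts. It suffices to
show that
\[
\det\bigl[\,\diag(w)L_{Z,A_1}\;\;\;L'_{Z,A_2}\,\bigr]
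\]
is a nonzero polynomial in $(y,w)$. The coefficient of
$\prod_{i\in Z_1}w_i$ is $\pm\det L_{Z_1,A_1}\det L'_{Z_2,A_2}$.

By the all-minors matrix-tree theorem \cite{Cha}, $\det L_{Z_1,A_1}$
is a sum of terms $\pm\prod_{e\in\Phi}y_e$. The sum runs over the
spanning forests $\Phi$ in which each tree has exactly one bus outside
$Z_1$ and exactly one bus outside $A_1$. Such a forest exists. Regard
the matching as a bijection $Z_1\to A_1$, and follow it from each bus
outside $A_1$ until it leaves $Z_1$. This gives $n-|A_1|\ge1$ disjoint
paths, possibly trivial, that contain all buses outside $A_1$ or
outside $Z_1$. Since $G$ is connected, they extend to a forest of the
required kind. The same argument in $G-F$ applies to the second minor.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:unique}}
Write $R=R_F$ and $\Gamma=\Gamma_F$, and mark quantities of the second
event by a star. Let $K=\Q(x^*)$ and $D_{ij}=t_{ij}-t_{ij}^*$. By
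\eqref{eq:T},
\begin{equation}\label{eq:D}
\sum\nolimits_jy_{ij}D_{ij}=0,\quad i\in N.
\end{equation}
By Lemma~\ref{lem:generic}(a), $(x,y)$ is generic and $y$ is generic
over $K$. Steps 1--4 show that every variable in $\Gamma(R)$ is
algebraic over $K$. Steps 5 and 6 deduce the proposition. We say that
bus $u$ \emph{owns} the variables $V_u$ and $V_u'$.

\smallskip\noindent\emph{Step 1: A minimal overdetermined system.}
Suppose that the set $A^+\subseteq\Gamma(R)$ of variables that are not
algebraic over $K$ is nonempty. By (C2), more than $|A^+|$ equations
of $R$ are adjacent to it. Among these equations choose a minimal set
$C$ with $|C|>|\Gamma(C)\cap A^+|$, and put
$A=\Gamma(C)\cap A^+\ne\emptyset$. By minimality and Hall's theorem,
$|C|=|A|+1$, and $C\setminus\{i\}$ is perfectly matched to $A$ for
every $i\in C$. Also, $C$ cannot be split into two nonempty parts
adjacent to disjoint subsets of $A$. An \emph{owner} is a bus that
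owns a variable in $A$. If $i\in C$ is not an owner, then $x_i$ is
algebraic over $K$.

Let $J=J_{C,A}$. Let $\cO$ be the set of points where all $h_i\ne0$
and all $J_{C\setminus\{i\},A}$ are invertible. By
Lemma~\ref{lem:ref}, $\cO$ contains the reference point, and hence the
generic point $(x,y)$. On $\cO$, the map $J$ is injective and
\[
\Lambda=\{\lambda\in\C^C:\re(\lambda^TJv)=0\text{ for all }v\in\C^A\}
\]
has real dimension two. Each coordinate map
$\lambda\mapsto\lambda_i$ is a bijection from $\Lambda$ to $\C$. Fix
$\lambda\in\Lambda$ by setting one coordinate to $1$. Its entries are
rational functions that are defined and nonzero throughout $\cO$.

\smallskip\noindent\emph{Step 2: Varying the admittances.}
Define the complex matrix $M$ by $(M\eta)_i=\sum_jD_{ij}\eta_{ij}$,
for $i\in C$ and $\eta\in\C^{E_0}$. Since $y$ is generic over $K$, for
every $\eta$ there is a derivation $\delta:K(x,y)\to\R$ that vanishes
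on $K$ and has $\delta y=\eta$. (It acts on complex numbers through
their real and imaginary parts.) It vanishes on all elements algebraic
over $K$, so \eqref{eq:D} gives
\[
M\eta+J\,\delta x_A=0.
\]
Hence the range of $M$ lies in the range of $J$. Since $J$ is
injective, the vectors $\delta x_A$ form a real space $\cT$ of
dimension $2\rank M$. Since the range of $M$ is a complex subspace, we
also get $\lambda^TM=0$. That is,
\begin{equation}\label{eq:balance}
\lambda_iD_{ij}+\lambda_jD_{ji}=0,\quad ij\in E_0,
\end{equation}
where a term is omitted if its first index is outside $C$.

Call an ordered pair $(i,j)$, with $i\in C$ and $ij\in E_0$,
\emph{null} if $D_{ij}=0$. By \eqref{eq:balance}, $(i,j)$ is null if
$j\notin C$. If $j\in C$, it is null exactly when $(j,i)$ is. The
non-null pairs thus form a graph on $C$. Call its components
\emph{blocks}, and let $p$ be their number. A left null vector of $M$
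is determined on each block by one entry, and the restriction of
$\lambda$ to a block is a left null vector. So $\rank M=|C|-p$, and
every $v\in\cT$ satisfies
\begin{align}
\sum\nolimits_{i\in P}\lambda_i(Jv)_i&=0&&\text{for each block }P,
\label{eq:block}\\
dt_{ij}(v)&=0&&\text{for each null pair }(i,j).\label{eq:null}
\end{align}
Here \eqref{eq:null} holds because $\delta t_{ij}^*=0$. Coordinates
outside $A$ have zero differential throughout.

\smallskip\noindent\emph{Step 3: Passing to the reference point.}
Keep the lists of blocks and null pairs fixed. Then \eqref{eq:block}
and \eqref{eq:null} form a real-linear system for $v$ whose
coefficients are rational functions on $\cO$. Its solution space has
real dimension at least $2(|C|-p)$ at the generic point, and therefore
also at the reference point.

At the reference point, $J$ is a complex-linear bijection onto
$\{w:\lambda^Tw=0\}$. So \eqref{eq:block} alone defines a complex
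space $\cT^\circ$, with
\begin{equation}\label{eq:dim}
\dim_\C\cT^\circ=|C|-p=|A|-p+1.
\end{equation}
It follows that \eqref{eq:null} holds on all of $\cT^\circ$. As
$\cT^\circ$ is a complex space, the linear and antilinear parts of
each of these $dt_{ij}$ vanish on it separately. This gives conditions
of two kinds.

First, let $u\in C$ be an owner that has a null pair $(u,j)$. By
\eqref{eq:dsigma}, the antilinear part of $dt_{uj}$ is a nonzero
multiple of $d\sigma_u$. Hence
\begin{equation}\label{eq:I}
dV_u=V_u^\circ\,dV_u'\quad\text{on }\cT^\circ.
\end{equation}

Second, call $i\in C$ an \emph{anchor} of an owner $u$ if $i$ is not
an owner, $(i,u)$ is null, and equation $i$ is adjacent to a variable
of $u$ in $A$. At the actual point $x$, the equality $t_{iu}=t_{iu}^*$
shows that $V_u-\chi_{iu}\sigma_iV_u'$ is algebraic over $K$. Since a
variable occurring in this expression is not algebraic, we must have
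$\chi_{iu}=1$ and $V_u,V_u'\in A$. Moreover, $u$ has at most one
anchor: the $\sigma_i$ are distinct, so two anchors would make both
variables algebraic. At the reference point, \eqref{eq:null} for
$(i,u)$ gives
\begin{equation}\label{eq:II}
dV_u=dV_u'/\bar V_i^\circ\quad\text{on }\cT^\circ.
\end{equation}

The conditions \eqref{eq:I} and \eqref{eq:II} are linearly independent
on $\C^A$. Indeed, each is a nontrivial condition on the variables of
one owner, and an owner has at most one condition of each kind. An
owner with both has two variables in $A$, and
$V_u^\circ\bar V_i^\circ\ne1$.

\smallskip\noindent\emph{Step 4: Counting conditions.}
Charge \eqref{eq:I} to the block of $u$, and \eqref{eq:II} to the
block of the anchor. By \eqref{eq:dim} there are at most $p-1$
conditions, so some block $P$ is not charged.

Suppose that $i\in P$ is adjacent to a variable in $A$ owned by
$u\notin P$. Then $(i,u)$ is null, and $i$ is either an owner or an
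anchor. In both cases $P$ would be charged. So all variables in $A$
adjacent to $P$ are owned within $P$. Their owners have no null pairs,
so all neighbors of these owners lie in $P$. Thus $P$ and
$C\setminus P$ are adjacent to disjoint subsets of $A$. By Step 1,
$P=C$ and $p=1$.

Return to the point $(x,y)$. The left null space of $M$ now has
complex dimension one and contains $\Lambda$. So $\Lambda=\C\lambda$,
and $\lambda^TJv=0$ for all $v$. Take $z\in A$, with owner $u\in C$.
Only $T_u$ depends on $\bar z$, so
$\lambda_u\,\partial T_u/\partial\bar z=0$. But $\lambda_u\ne0$, and
\eqref{eq:dsigma} shows that $\partial T_u/\partial\bar z$ is a
nonzero rational function of $(x,y)$. This contradicts genericity.
Hence $A^+=\emptyset$.

\smallskip\noindent\emph{Step 5: Lines inside the core.}
For $i\in R$, the numbers $D_{ij}$ are now algebraic over $K$. Since
$y$ is generic over $K$, \eqref{eq:D} forces
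\begin{equation}\label{eq:same}
t_{ij}=t_{ij}^*\quad\text{for all }i\in R,\ ij\in E_0.
\end{equation}
If a line $ij$ stays in service, then
\[
(1-t_{ij})(1-t_{ji})=|\bar V_iV_j-\bar V_i'V_j'|^2/(h_ih_j)
\]
is real. If it fails, the imaginary part of this product is
\[
(|V_i'|^2-|V_j'|^2)\im(\bar V_iV_j)/(h_ih_j),
\]
which is nonzero in a generic event. So $\chi_{ij}=\chi_{ij}^*$
whenever $i,j\in R$.

\smallskip\noindent\emph{Step 6: Equality of voltages.}
Now let $A\subseteq\Gamma(R)$ be the set of variables on which $x$ and
$x^*$ differ. Let $a_u\in\{1,2\}$ be the number of them owned by an
owner $u$. Each $i\in R$ is either an owner or has $x_i=x_i^*$. In the
second case, \eqref{eq:same} for a line $iu$ reads
\begin{equation}\label{eq:star}
V_u-V_u^*=\sigma_i\bigl[\chi_{iu}(V_u'-V_i')
-\chi_{iu}^*(V_u'^*-V_i')\bigr].
\end{equation}
Let $n_u$ count the non-owners in $R$ that are adjacent to a variable
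of $u$ in $A$. We claim that $n_u\le a_u-1$ if $u\in R$, and that
$n_u\le a_u$ in any case.

Let $u\in R$. By Step 5, \eqref{eq:star} becomes
$V_u-V_u^*=\chi_{iu}\sigma_i(V_u'-V_u'^*)$. For $i$ to be counted in
$n_u$, we need $\chi_{iu}=1$ and both differences nonzero, so $a_u=2$.
The ratio of the differences determines $\sigma_i$, and hence $i$.
This proves the first claim.

Suppose that $n_u>a_u$. Regard the $n_u$ equations \eqref{eq:star} as
linear equations for the variables of $u$ in $A$. For one of them, say
equation $i$, all unknowns that occur in it are determined by the
other equations. This is clear if $a_u=1$. If $a_u=2$ and two
equations have $\chi_{iu}=0$, take one of those. Otherwise two
equations have $\chi_{iu}=1$; they determine both unknowns, and we
take a third.

The voltages of $u$ in equation $i$ are therefore rational in the
coordinates of $x^*$ other than $x_i^*$. Since $x^*$ is generic, we
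may compare the coefficients of $1$, $\sigma_iV_i'$, and $\sigma_i$ in
\eqref{eq:star}. We get $V_u=V_u^*$, $\chi_{iu}=\chi_{iu}^*$, and
$\chi_{iu}(V_u'-V_u'^*)=0$. So $i$ is adjacent to no variable of $u$
in $A$. This contradiction proves the second claim.

By the two claims, at most $\sum_ua_u=|A|$ equations of $R$ are
adjacent to $A$. By (C2), $A=\emptyset$. Finally, for any line $iu$
with $i\in R$, equation \eqref{eq:star} now reduces to
$(\chi_{iu}-\chi_{iu}^*)(V_u'^*-V_i'^*)=0$, so
$\chi_{iu}=\chi_{iu}^*$. \qed

\subsection{Proof of Theorem~\ref{th:core}}
We first show that a failed line with no end in the core can be traded
for a change of demand. For $s$ near $s^\flat$, let $\Psi_F(s)$ be the
reading of outage $F$ at the normal solutions.

\begin{lemma}\label{lem:trade}
Assume \eqref{eq:two}. Let $F$ be an outage with $|F|\ge2$, let
$f\in F$ have no end in $R_F$, and put $F_0=F\setminus\{f\}$.
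Arbitrarily close to $s^\flat$, there are a demand $\hat s$ and a
local diffeomorphism $\psi$ fixing $\hat s$ such that
$\Psi_F=\Psi_{F_0}\circ\psi$ near $\hat s$. If $R_F=\emptyset$, both
$\Psi_F$ and $\Psi_{F_0}$ are submersions at $\hat s$.
\end{lemma}
\begin{proof}
By (C1), $Z=N\setminus R_F$ is perfectly matched to a set $A$ of
variables outside $\Gamma_F(R_F)$. The same matching is valid for
$F_0$. Apply Lemma~\ref{lem:generic}(b) to $F_0$ and $f=ab$, obtaining
an event $(F_0,\hat s,\hat x)$. Since $\hat V_a'=\hat V_b'$, the
triple $(F,\hat s,\hat x)$ is also an event. Both use the normal
solutions if $\hat x$ is close enough to the flat profile.

The reference point lies in the subspace $V_a'=V_b'$, and $(\hat x,y)$
is a generic point of that subspace. By Lemma~\ref{lem:ref}, $J_{Z,A}$
is thus invertible at $(\hat x,y)$ for both $F$ and $F_0$. For each of
the two outages, the equations in $Z$ determine $x_A$ near $\hat x$ as
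a smooth function of the other coordinates. The equations in $R_F$ do
not involve $x_A$, and they are the same for both outages.

Replacing one implicit function by the other therefore gives a local
diffeomorphism between the two solution manifolds of \eqref{eq:T}. It
fixes $\hat x$ and changes only $x_A$, so it preserves the reading.
Both manifolds are parametrized by the demand, which gives $\psi$. If
$R_F=\emptyset$, the coordinates outside $A$, including $x_S$, are
free on both manifolds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Suppose that two generic events with covered outages $F$ and $F^*$
have the same reading. Proposition~\ref{pr:unique} gives
$F\subseteq F^*$, and by symmetry $F=F^*$.

Now suppose that some outage $F$ with $|F|\le k$ is not covered. If
$|F|\ge2$, apply Lemma~\ref{lem:trade}. Since $\psi$ preserves null
sets, any set of readings that has probability one under $F$ has
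positive probability under $F_0$. So $S$ is $k$-ambiguous.

If $F=\{e\}$, we construct a double outage that is not covered. Match
$Z=N\setminus R_F$ as in (C1). Draw an arc $i\to u$ whenever equation
$i$ is matched to $V_u'$ with $u\ne i$. These arcs form disjoint
directed paths and cycles in $G-e$. Remove each cycle by matching
every equation $i$ on it to $V_i'$ instead. Extend the remaining paths
to a spanning tree of $G-e$. Since $|E|>n$, some line $g\ne e$ lies
outside this tree. Then $\{e,g\}$ is an outage for which the matching
is still valid. By (C3), $Z\cap R_{\{e,g\}}=\emptyset$. Both ends of
$e$ lie in $Z$, so $\{e,g\}$ is not covered, and the previous case
applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dim}}
Match each equation $u\in U$ to $V_u'$, and each metered equation to
$V_u$ for its assigned neighbor $u$. For every outage, this matches
all of $N$ to a set $A$ of variables, so $R_F=\emptyset$.

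In a generic event, $J_{N,A}$ is invertible by
Lemmas~\ref{lem:generic} and~\ref{lem:ref}. So $y$, $T(x,y)$, and the
coordinates of $x$ outside $A$ are jointly generic. By \eqref{eq:T},
the reading has transcendence degree $4m$ over $\Q(Y)$.

(i) We use a dimension count of the kind in \cite{Son}. Let the two
events have parameters $\theta,\theta^*$ and demands $s,s^*$. Each
demand is generic over $\Q(Y)$.

Suppose that $\theta\ne\theta^*$. By Lemma~\ref{lem:depend}, the
common reading is algebraic over both $\Q(Y,s)$ and $\Q(Y,s^*)$. Hence
the transcendence degree of $(s,s^*)$ over $\Q(Y)$ is at most
$4m+2(2n-4m)=4n-4m$. Given $(s,s^*,\theta,\theta^*)$, the pair
$(s_0,B)$ satisfies $4n$ independent real linear equations. So the
transcendence degree of $(s_0,B,\theta)$ over $\Q(Y)$ is at most
\[
(4n-4m)+2d+\bigl(2n(d+1)-4n\bigr).
\]
By hypothesis it equals $2n(d+1)+d$. Thus $d\ge4m$, a contradiction.

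Therefore $s=s^*$. For any metered bus $i$, Lemma~\ref{lem:depend}
says that a line $e$ has failed if and only if $|V_i'|^2$ is algebraic
over $K_e$. So the two outages coincide. This last argument uses only
one PMU and no condition on its location.

(ii) Since $|E|>n$, a double outage $F$ exists. By
Lemma~\ref{lem:trade}, $\Psi_F$ and $\Psi_{F_0}$ are submersions onto
$\R^{4m}$ at some $\hat s$, with the same value there. Take
$s_0=\hat s$. Since $d\ge4m$, we can choose a small $B$ for which both
maps remain submersions at $\theta=0$ after restriction to the family.
By the implicit function theorem, there is an open ball of readings
that both restricted maps cover at regular points, and this persists
under small changes of $(s_0,B)$. Each law then gives positive
probability to every subset of this ball that has positive volume. So
the laws are not mutually singular. \qed

\end{document}
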